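# A short proof of completeness for the fuzzy logic of probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Hájek, Godo and Esteva introduced a theory $FP$ of probability within Rational Pavelka Logic. They showed that, in any fuzzy theory containing $FP$, the provability degree of a formula is the infimum of its values under the finitely additive probabilities that satisfy the theory. We give a short proof of this theorem directly from the axioms, including the completeness of the underlying logic, which their paper quotes. The usual argument needs a deduction theorem with powers of the strong conjunction, together with the prelinearity law and its powers. We replace all of these by one observation: the stabilizer of a suitable set of formulas is the consistent extension that is needed. The only results assumed are Zorn's lemma and the completeness of classical propositional calculus.

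## 1 Introduction

In [Hájek, Godo and Esteva, 1995], cited below as [HGE], each classical formula $\varphi$ gives rise to a fuzzy atom $f_\varphi$, read "$\varphi$ is probable". A finitely additive probability $P$ then determines an evaluation $e_P$ with $e_P(f_\varphi)=P(\varphi)$. Four axiom schemes on these atoms make up the theory $FP$. The main result of [HGE] (Theorem 3.4 with Corollaries 3.6 and 3.7) says that the models of $FP$ are exactly the evaluations $e_P$, and that

$$|\Phi|_T=\inf\{e_P(\Phi)\mid P \text{ a probability},\ e_P \text{ a model of } T\}$$

for every fuzzy theory $T$ containing $FP$ and every formula $\Phi$. Here $|\Phi|_T$ is the provability degree. Our purpose is to prove this result more simply, for the same calculus and with no further restriction on $T$ or $\Phi$.

### Where is the work in the known proofs?

Identifying the models of $FP$ is a short computation. The substance lies in the completeness of Rational Pavelka Logic, $RPL$ [Pavelka, 1979; Hájek, 1995], which [HGE] states without proof. The standard proof [Hájek, 1998, §3.3] extends a theory until any two formulas are comparable, and then reads off truth values by comparison with the constants. The extension step rests on:

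1. the calculus of the strong conjunction and of its powers $\alpha^n$;
2. the local deduction theorem, by which $\beta$ follows from an added hypothesis $\alpha$ exactly when some $\alpha^n\to\beta$ is provable;
3. the prelinearity law $(\alpha\to\beta)\vee(\beta\to\alpha)$, which is not an axiom of $RPL$ and has to be derived [Meredith, 1958; Chang, 1958];
4. the laws of disjunction leading from there to $(\alpha\to\beta)^n\vee(\beta\to\alpha)^n$ and to proof by cases.

The algebraic proof of [Freytes, 2008] obtains the truth values from the injectivity of the MV-algebra $[0,1]$, but it quotes the same extension step (his Proposition 2.6).

### What replaces it?

We use none of these four items. Suppose that $\beta\to\alpha$ is unprovable, and let $D$ be the set of formulas provably implied by $\alpha$ but not by $\beta$. The formulas $\chi$ for which $\delta\mapsto(\chi\to\delta)$ maps $D$ into itself form a consistent, deductively closed extension of the theory. A cancellation law shows that this extension contains $\alpha\to\beta$. This one lemma serves both to refute an unprovable lower bound and to make any two formulas comparable.

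### Relation to earlier ideas

The outer plan, extending a theory and measuring formulas against constants, is that of Pavelka and Hájek. For a constant $\beta$, the statement of our extension lemma is in [Hájek, 1998, §3.3]. Theorem 3.2 below is the computation of [HGE], with numerical inequalities in place of their formal derivations.

The closest algebraic precedent is the theorem that simple hoops are linearly ordered [Blok and Ferreirim, 2000]; see also [Arthan and Oliva, 2012, Theorem 19], where it is proved through the archimedean property. It already shows that linearity can come from the divisibility law, of which our cancellation law is a form. Filters akin to our stabilizer occur as kernels of lattice filters in [Bailey, 2009]. Our contribution is the choice of $D$ and the resulting direct proof of the extension lemma.

Section 2 proves the completeness of $RPL$, and Section 3 the probabilistic theorem. Section 4 adds the product connective, and Section 5 concludes.

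## 2 Rational Pavelka Logic

**2.1 Formulas and proofs.** The letters $r,s$ denote rationals in $[0,1]$. Formulas are generated by $\to$ and $\neg$ from a set of atoms and the constants $\bar r$. We abbreviate $(\alpha\to\beta)\to\beta$ by $\alpha\vee\beta$, then $\neg(\neg\alpha\vee\neg\beta)$ by $\alpha\wedge\beta$, and $(\alpha\to\beta)\wedge(\beta\to\alpha)$ by $\alpha\leftrightarrow\beta$.

Put $x\Rightarrow y=\min(1,1-x+y)$. An *evaluation* is a map $e$ from formulas to $[0,1]$ with

$$e(\bar r)=r,\qquad e(\neg\alpha)=1-e(\alpha),\qquad e(\alpha\to\beta)=e(\alpha)\Rightarrow e(\beta).$$

Note that $e(\alpha\leftrightarrow\beta)=1$ exactly when $e(\alpha)=e(\beta)$.

The *logical axioms* are $\bar r$ in degree $r$ and, in degree 1:

(Ł1) $\alpha\to(\beta\to\alpha)$

(Ł2) $(\alpha\to\beta)\to((\beta\to\gamma)\to(\alpha\to\gamma))$

(Ł3) $(\neg\alpha\to\neg\beta)\to(\beta\to\alpha)$

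(Ł4) $((\alpha\to\beta)\to\beta)\to((\beta\to\alpha)\to\alpha)$

(B) $\overline{1-r}\leftrightarrow\neg\bar r$ and $\overline{r\Rightarrow s}\leftrightarrow(\bar r\to\bar s)$.

There are two rules. *Modus ponens* leads from $(\alpha,r)$ and $(\alpha\to\beta,s)$ to $(\beta,\max(0,r+s-1))$. *Constant introduction* leads from $(\alpha,s)$ to $(\bar r\to\alpha,\,r\Rightarrow s)$.

A *fuzzy theory* is a map $T$ from formulas to $[0,1]$. Its *models* are the evaluations $e\ge T$. We write $T\vdash(\Phi,s)$ if this pair is obtained by the rules from logical axioms and pairs $(\alpha,r)$ with $r\le T(\alpha)$. The *provability degree* is $|\Phi|_T=\sup\{s\mid T\vdash(\Phi,s)\}$. Throughout, $\inf\emptyset=1$ and $\sup\emptyset=0$.

In [HGE] the axioms of $T$ are the pairs $(\alpha,T(\alpha))$, which presupposes rational values. For such $T$ the two conventions give the same provability degrees, since the rules are monotone in the degrees of their premises.

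**2.2 Definition.** A *filter* is a set $F$ of formulas that contains the logical axioms of degree 1 (including $\bar1$), and contains $\beta$ whenever it contains $\alpha$ and $\alpha\to\beta$. It is *proper* if $\bar0\notin F$. Given $F$, we write $\alpha\preceq\beta$ for $(\alpha\to\beta)\in F$, and $\alpha\equiv\beta$ for $\alpha\preceq\beta\preceq\alpha$.

The facts in the next lemma are standard. We derive them so that no theorem of Łukasiewicz logic is assumed.

**2.3 Lemma.** For every filter $F$:

(1) $\preceq$ is a preorder, and $\to$ is antitone in its first argument and monotone in its second.

(2) (*Exchange*) If $\alpha\preceq\beta\to\gamma$, then $\beta\preceq\alpha\to\gamma$.

(3) If $\beta\in F$, then $\beta\to\gamma\preceq\gamma$.

(4) $\alpha\to\beta\preceq\neg\beta\to\neg\alpha$. In particular, $\neg$ is antitone.

(5) $\overline{1-r}\equiv\neg\bar r$, $\ \overline{r\Rightarrow s}\equiv\bar r\to\bar s$, and $\bar0\preceq\alpha\preceq\bar1$. If $r\le s$, then $\bar r\preceq\bar s$.

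*Proof.* Transitivity and antitonicity come from (Ł2). By (Ł1) and (Ł4),

$$\beta\preceq(\gamma\to\beta)\to\beta\preceq(\beta\to\gamma)\to\gamma. \tag{a}$$

This gives (3). It also gives (2), whose hypothesis implies $(\beta\to\gamma)\to\gamma\preceq\alpha\to\gamma$. Reflexivity follows from $\alpha\preceq\bar1\to\alpha\preceq\alpha$. Exchange applied to (Ł2) yields

$$\beta\to\gamma\preceq(\alpha\to\beta)\to(\alpha\to\gamma), \tag{b}$$

and hence monotonicity.

For (4), axioms (Ł1) and (Ł3) give

$$\neg\alpha\preceq\neg\beta\to\neg\alpha\preceq\alpha\to\beta. \tag{c}$$

So $\neg\neg\alpha\preceq\neg\alpha\to\neg\bar1\preceq\bar1\to\alpha\preceq\alpha$. In particular $\neg\neg\neg\beta\preceq\neg\beta$, whence $\beta\preceq\neg\neg\beta$ by (Ł3). Therefore $\alpha\to\beta\preceq\neg\neg\alpha\to\neg\neg\beta\preceq\neg\beta\to\neg\alpha$.

For (5), both $\neg\alpha$ and $\neg\beta$ lie below $\neg\alpha\vee\neg\beta$, by (a) and (Ł1). Thus $\alpha\wedge\beta\preceq\neg\neg\alpha\preceq\alpha$, and likewise $\alpha\wedge\beta\preceq\beta$. So (B) yields the two equivalences. We have $\bar0\preceq\alpha$ because $\bar1\equiv\neg\bar0\preceq\bar0\to\alpha$ by (c), and $\alpha\preceq\bar1$ by (Ł1). If $r\le s$, then $\bar r\to\bar s\equiv\bar1\in F$. □

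**2.4 Lemma (Cancellation).** For every filter, if $\beta\preceq\gamma$ and $\gamma\to\beta\preceq\gamma\to\delta$, then $\beta\preceq\delta$.

*Proof.* By (Ł3) and 2.3(4), $\neg\beta\to\neg\gamma\preceq\gamma\to\beta\preceq\gamma\to\delta\preceq\neg\delta\to\neg\gamma$. Since $(\neg\gamma\to\neg\beta)\in F$, exchange, (Ł4) and 2.3(3) give

$$\neg\delta\preceq(\neg\beta\to\neg\gamma)\to\neg\gamma\preceq(\neg\gamma\to\neg\beta)\to\neg\beta\preceq\neg\beta.$$

Now apply (Ł3). □

The next lemma is the central step.

**2.5 Lemma (Extension).** If $F$ is a filter and $(\beta\to\alpha)\notin F$, then some proper filter includes $F\cup\{\alpha\to\beta\}$.

*Proof.* With $\preceq$ the preorder of $F$, put

$$D=\{\delta\mid\alpha\preceq\delta,\ \beta\not\preceq\delta\},\qquad G=\{\chi\mid(\chi\to\delta)\in D\text{ for all }\delta\in D\}.$$

For $\delta\in D$ we always have $\alpha\preceq\delta\preceq\chi\to\delta$. So the condition $(\chi\to\delta)\in D$ just says $\beta\not\preceq\chi\to\delta$. Hence $F\subseteq G$ by 2.3(3). Also $\bar0\notin G$, because $\alpha\in D$, while $\beta\preceq\bar0\to\alpha$ by exchange from $\bar0\preceq\beta\to\alpha$.

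Let $\chi$ and $\chi\to\eta$ belong to $G$, and let $\delta\in D$. Then $(\chi\to\eta)\to(\chi\to\delta)$ belongs to $D$. By (b) it lies above $\eta\to\delta$, so $\beta\not\preceq\eta\to\delta$. Thus $\eta\in G$, and $G$ is a proper filter.

Finally, let $\delta\in D$ and put $\gamma=(\alpha\to\beta)\to\delta$. Then

$$\gamma\to\beta\ \preceq\ \alpha\to\beta\ \preceq\ \gamma\to\delta,$$

the first step because $\alpha\preceq\gamma$, and the second by exchange from $\gamma\preceq\gamma$. If $\beta\preceq\gamma$, cancellation would give $\beta\preceq\delta$, contrary to $\delta\in D$. So $(\alpha\to\beta)\in G$. □

**2.6 Lemma.** For every proper filter $F$, some evaluation equals 1 on $F$.

*Proof.* A union of a nonempty chain of proper filters is a proper filter, so by Zorn's lemma we may take $F$ to be maximal among proper filters. By Lemma 2.5, $\preceq$ is then total.

We first check that $\bar r\preceq\bar s$ implies $r\le s$. Otherwise choose $n$ with $1/n\le r-s$. For $k=1,\dots,n$, Lemma 2.3(5) gives

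$$\bar r\to\bar s\ \equiv\ \overline{r\Rightarrow s}\ \preceq\ \overline{1-1/n}\ \equiv\ \overline{k/n}\to\overline{(k-1)/n}.$$

The left side is in $F$, so $\bar1\preceq\overline{(n-1)/n}\preceq\dots\preceq\bar0$, contradicting properness.

Define $e(\alpha)=\sup\{r\mid\bar r\preceq\alpha\}$. Then $e=1$ on $F$ by (Ł1), and

$$\bar r\preceq\alpha\preceq\bar s\quad\text{implies}\quad r\le e(\alpha)\le s. \tag{d}$$

In particular $e(\bar r)=r$.

Fix $\alpha,\beta$ and $n\ge1$. By totality, every formula lies between two consecutive members of $\bar0,\overline{1/n},\dots,\bar1$. Say $\bar r\preceq\alpha\preceq\overline{r'}$ and $\bar s\preceq\beta\preceq\overline{s'}$, where $r'-r=s'-s=1/n$. By Lemma 2.3,

$$\overline{r'\Rightarrow s}\preceq\alpha\to\beta\preceq\overline{r\Rightarrow s'},\qquad \overline{1-r'}\preceq\neg\alpha\preceq\overline{1-r}.$$

By (d), both $e(\alpha\to\beta)$ and $e(\alpha)\Rightarrow e(\beta)$ lie in $[r'\Rightarrow s,\ r\Rightarrow s']$, an interval of length at most $2/n$. Likewise, both $e(\neg\alpha)$ and $1-e(\alpha)$ lie in $[1-r',1-r]$. Since $n$ is arbitrary, $e$ is an evaluation. □

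**2.7 Theorem (Completeness of $RPL$).** For every fuzzy theory $T$ and formula $\Phi$,

$$|\Phi|_T=\inf\{e(\Phi)\mid e\text{ a model of }T\}.$$

*Proof.*

(1) Every evaluation gives the value 1 to (Ł1)–(Ł4) and (B). Indeed, (Ł2) expresses the triangle inequality for $1-(x\Rightarrow y)=\max(0,x-y)$, both sides of (Ł4) evaluate to $\max(e(\alpha),e(\beta))$, and the other cases are immediate. Moreover $e(\beta)\ge e(\alpha)+e(\alpha\to\beta)-1$, and $r\Rightarrow y$ is monotone in $y$. By induction on proofs, $T\vdash(\Phi,s)$ therefore implies $e(\Phi)\ge s$ in every model of $T$. This proves $\le$.

(2) For $\ge$, it suffices to find, for each rational $s$ with $|\Phi|_T<s\le1$, a model with $e(\Phi)\le s$. The set $F=\{\alpha\mid T\vdash(\alpha,1)\}$ is a filter. It omits $\bar s\to\Phi$, since otherwise modus ponens with $(\bar s,s)$ would give $T\vdash(\Phi,s)$. By Lemmas 2.5 and 2.6, some evaluation $e$ equals 1 on $F\cup\{\Phi\to\bar s\}$, so $e(\Phi)\le s$. Whenever $r\le T(\alpha)$, constant introduction puts $\bar r\to\alpha$ in $F$, so $r\le e(\alpha)$. Hence $e$ is a model of $T$. □

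## 3 Completeness of the logic of probability

**3.1 The theory $FP$.** The letters $\varphi,\psi$ denote *crisp* formulas, that is, formulas of classical propositional logic, with all connectives defined from $\to$ and $\neg$. We fix the usual three axiom schemes for this logic, and use the classical theorem that every tautology follows from them by modus ponens.

A *probability* is a map $P$ from crisp formulas to $[0,1]$ that respects classical equivalence, has $P(true)=1$ and $P(false)=0$, and satisfies $P(\varphi\vee\psi)=P(\varphi)+P(\psi)$ whenever $\varphi\wedge\psi$ is contradictory.

The atoms of $RPL$ are now the symbols $f_\varphi$. The theory $FP$ gives degree 1 to the following formulas:

(FP1) $f_\varphi$, for each classical axiom $\varphi$

(FP2) $f_{\varphi\to\psi}\to(f_\varphi\to f_\psi)$

(FP3) $f_{\neg\varphi}\leftrightarrow\neg f_\varphi$

(FP4) $f_{\varphi\vee\psi}\leftrightarrow((f_\varphi\to f_{\varphi\wedge\psi})\to f_\psi)$.

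A fuzzy theory *contains* $FP$ (in [HGE], is *stronger than* $FP$) if it gives degree 1 to all of them. Every evaluation has the form $e_P$, where $e_P(f_\varphi)=P(\varphi)$, for a unique map $P$ from crisp formulas to $[0,1]$.

**3.2 Theorem.** The evaluation $e_P$ is a model of $FP$ if and only if $P$ is a probability.

*Proof.* The four schemes take the value 1 under $e_P$ exactly when:

(P1) $P(\varphi)=1$ for each classical axiom $\varphi$

(P2) $P(\varphi)+P(\varphi\to\psi)\le1+P(\psi)$

(P3) $P(\neg\varphi)=1-P(\varphi)$

(P4) $P(\varphi\vee\psi)=(P(\varphi)\Rightarrow P(\varphi\wedge\psi))\Rightarrow P(\psi)$.

If $P$ is monotone under classical entailment, the right side of (P4) equals $\min(1,\,P(\varphi)+P(\psi)-P(\varphi\wedge\psi))$.

(1) Assume (P1)–(P4). By (P1) and (P2), the formulas with $P=1$ include the axioms and are closed under modus ponens, so they include all tautologies. Then (P2) shows that $P$ is monotone, and so respects equivalence. By (P3), $P(false)=0$. If $\varphi\wedge\psi$ is contradictory, then $P(\varphi\wedge\psi)=0$ and $P(\psi)\le P(\neg\varphi)=1-P(\varphi)$, so (P4) is additivity.

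(2) Let $P$ be a probability. Then (P1), (P3) and monotonicity are immediate. Splitting off $\psi\wedge\neg\varphi$ from both $\psi$ and $\varphi\vee\psi$ gives

$$P(\varphi)+P(\psi)=P(\varphi\vee\psi)+P(\varphi\wedge\psi),$$

and hence (P4). The same identity for $\varphi$ and $\varphi\to\psi$ reads $P(\varphi)+P(\varphi\to\psi)=1+P(\varphi\wedge\psi)$, which gives (P2). □

**3.3 Theorem (Probabilistic completeness).** Let $T$ be a fuzzy theory containing $FP$, and let $\mathcal P_T$ be the set of probabilities $P$ such that $e_P$ is a model of $T$. For every formula $\Phi$,

$$|\Phi|_T=\inf_{P\in\mathcal P_T}e_P(\Phi).$$

In particular, for every crisp formula $\varphi$,

$$|f_\varphi|_T=\inf_{P\in\mathcal P_T}P(\varphi),\qquad 1-|f_{\neg\varphi}|_T=\sup_{P\in\mathcal P_T}P(\varphi).$$

*Proof.* By Theorem 3.2, the models of $T$ are precisely the $e_P$ with $P\in\mathcal P_T$. Apply Theorem 2.7. For the last two equalities, take $\Phi=f_\varphi$ and $\Phi=f_{\neg\varphi}$, and use (P3). □

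## 4 Extension to the product connective

To express bounds on conditional probabilities, [HGE] adds a connective $\otimes$, evaluated as multiplication. Its axioms, all in degree 1, are $(\bar r\otimes\bar s)\leftrightarrow\overline{rs}$ and

$$(\alpha\to\beta)\to((\alpha\otimes\gamma)\to(\beta\otimes\gamma)),\qquad(\alpha\to\beta)\to((\gamma\otimes\alpha)\to(\gamma\otimes\beta)).$$

The completeness of this calculus is stated there without proof, as Theorem 4.2. Our argument covers it as well.

**4.1 Theorem.** Theorems 2.7 and 3.3 remain true when $\otimes$ and these axioms are added.

*Proof.* The axioms are sound, because $\max(0,xz-yz)\le\max(0,x-y)$ for $x,y,z\in[0,1]$. Filters now contain the new axioms, and the proofs of Lemmas 2.3–2.5 are unchanged. In Lemma 2.6 we also obtain $\overline{rs}\preceq\alpha\otimes\beta\preceq\overline{r's'}$, with $r's'-rs\le2/n$. Hence $e(\alpha\otimes\beta)=e(\alpha)e(\beta)$, and the remaining proofs apply as written. □

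## 5 Conclusions

We have derived the probabilistic completeness of $FP$ from its axioms with no deduction theorem, no strong conjunction and no prelinearity law. The fuzzy connectives $\vee$ and $\wedge$ were needed only to unpack the abbreviation $\leftrightarrow$.

Nor is prelinearity concealed in the proof of the extension lemma. That proof uses only (Ł1), (Ł2), Lemma 2.3(1)–(3), the minimality of $\bar0$, and cancellation. All of these also hold in intuitionistic logic, where prelinearity is not provable. Comparability of formulas appears only on passing to a maximal filter, which is the one place where the completeness proof needs it.
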